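# The Price of Convexity in Boosting with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with abstention learns a classifier and a rejector by minimizing one convex surrogate. We determine how much can be gained by changing the surrogate, the decision rule and the base functions. We consider inputs in $\{\pm1\}^N$, any $N^k$ base functions fixed in advance together with the constants, and an abstention cost $c\in[N^{-k},1/2]$. Performance is measured by the worst-case ratio between the abstention risk of a surrogate minimizer and the $\rho$-margin risk of the best ensemble of pairs of stumps, with $N\ge\rho^{-8}$. For fixed $k$ and small $\rho$, the best ratio is $\Theta(1/(c\rho))$, and a method that never abstains attains it. For larger families, let $\Lambda=1/(k\rho)$. When $\Lambda\to\infty$ and $k/\log\Lambda\to\infty$, the logarithm of the best ratio is asymptotic to
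$$\min\Big\{\log\frac{\Lambda}{c},\ \frac{8G}{\pi^3}\log^2\Lambda\Big\},$$
where $G$ is Catalan's constant.

## 1 Introduction

In classification with abstention, a mistake costs $1$ and declining to predict costs $c$. Cortes, DeSalvo and Mohri [8] learn an ensemble of classifier–rejector pairs by minimizing a jointly convex surrogate. They support their algorithm, BA, with a calibration theorem, margin bounds and a convergence proof. Calibration concerns minimization over all measurable functions, and the margin bounds are stated in terms of the surrogate. Neither compares the output with the best ensemble under the abstention loss itself.

That comparison matters most when $c$ is small. A separate rejector can set aside a region where the classifier is wrong and pay only $c$ per point. One would hope that a suitable surrogate preserves this saving, up to a factor that depends on the margin but not on $c$.

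We determine when this is possible, for the parameters described in the abstract. With polynomially many base functions, the whole saving is lost in the worst case. There is a distribution on which some ensemble has margin risk $O(c^2\rho)$, while every convex surrogate is minimized by constants, whose risk is at least $c$. With larger families, the dependence on $c$ can be removed, but the ratio is then $\exp((8G/\pi^3+o(1))\log^2\Lambda)$. This is superpolynomial in $1/\rho$ even with $\exp(\rho^{-0.99})$ base functions.

Without abstention, convex surrogates have optimal ratio of order $1/\rho$ over linear predictors [3, 16], and related lower bounds hold for general feature maps [10]. With abstention, the region where an ensemble predicts $+1$ is an intersection of two halfspaces. This connects the problem to sign-representation by polynomials [2, 5, 22]. Our main technical result finds the leading constant in the growth of a polynomial that sign-represents a quadrant. Appendix A discusses earlier work further.

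Section 2 defines the methods we study, and Section 3 states the results. The proofs are in Appendices B to E.

## 2 Preliminaries

In this section, we define the benchmark and the class of convex methods. Logarithms are natural unless a base is given.

### 2.1 Abstention risk and margin risk

Let $\mathcal X=\{\pm1\}^N$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. A rule maps $\mathcal X$ to $\{-1,+1,\bot\}$, where $\bot$ denotes abstention. Its *risk* is the probability of a wrong label plus $c$ times the probability of $\bot$. A pair $(h,r)$ abstains where $r\le0$ and predicts the sign of $h$ elsewhere.

The *reference ensembles* are the convex combinations of the pairs of stumps $(\pm x_i,\pm x_j)$. Equivalently, $h$ and $r$ are linear forms whose coefficient vectors have $\ell_1$-norm at most $1$. Their margin loss is
$$\ell_\rho(h,r,x,y)=\begin{cases}1&\text{if }r(x)>-\rho\text{ and }yh(x)<\rho,\\ 0&\text{if }r(x)\ge\rho\text{ and }yh(x)\ge\rho,\\ c&\text{otherwise.}\end{cases}$$
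Let $\mathrm{OPT}_\rho(\mathcal D)$ be the least expected margin loss of a reference ensemble. By the standard Rademacher argument, minimizing a non-convex ramp loss gives risk at most $\mathrm{OPT}_\rho+\epsilon$ from $O(\log N/(\rho\epsilon)^2)$ examples. The ratios below are therefore not statistical in origin.

### 2.2 Convex methods

For an integer $k\ge1$, a *convex method of order $k$* consists of:

- a space $V$ of real functions on $\mathcal X$ that contains the constants and has dimension at most $N^k+1$;
- a loss $\Psi:\mathbb R^p\times\{\pm1\}\to[0,\infty)$ that is convex in its first argument, for any number $p$ of scores;
- a penalty $\Omega:V^p\to[0,\infty]$, not identically infinite, with $\Omega(u)\le\Omega(f)$ whenever the constant $u$ lies in the convex hull of $f(\mathcal X)$;
- an arbitrary decoder $\mathbb R^p\to\{-1,+1,\bot\}$.

These may depend on $c,\rho,N,k$, but not on $\mathcal D$. The method minimizes $J(f)=\mathbb E[\Psi(f(x),y)]+\Omega(f)$ over $f\in V^p$ and decodes $f(x)$. Write $R(f)$ for the resulting risk. The method *has ratio $K$* if, for every $\mathcal D$,
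$$\lim_{\delta\downarrow0}\ \sup\{R(f):J(f)\le\inf J+\delta\}\le K\cdot\mathrm{OPT}_\rho(\mathcal D).$$
Let $K^*$ be the infimum of the ratios of convex methods of order $k$.

BA has $p=2$ and $\Psi((h,r),y)=\Phi(a(r-yh))+c\,\Phi(-br)$, which is strictly convex when $\Phi''>0$. Its penalty is proportional to the total weight of the ensemble. This penalty meets our condition if every value of a base pair lies in the convex hull of the constant base pairs, since each base pair can then be replaced by its mean at no extra weight. Abstention stumps, including the three constant ones, have this property and give $k=1$. Confidence-based rules that threshold the minimizer of a convex loss over $V$ are also covered.

## 3 Theoretical guarantees

In this section, we state matching lower and upper bounds on $K^*$. Throughout, we assume
$$N\ge\rho^{-8},\qquad N^{-k}\le c\le\tfrac12, \tag{1}$$
and we write
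$$\Lambda=\frac1{k\rho},\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \kappa=\frac{8G}{\pi^3}=0.2363\ldots$$
The upper bounds hold for all $N$ and all $c\in(0,1/2]$.

### 3.1 Dependence on the abstention cost

**Theorem 1.** *Assume (1) and let $\omega=\min\{k,\sqrt{\log(1/c)}\}$. There is an absolute constant $C$ such that, if $\Lambda\ge e^{C\omega}$, then*
$$e^{-C\omega}\,\frac\Lambda c\le K^*\le 21\,\frac\Lambda c.$$
*The upper bound is attained by a method that never abstains.*

The hard distribution depends on $V$ but not on the loss or the decoder. This gives the following form of the result.

**Corollary 2.** *For each $k$ there is a $C_k$ with the following property. Assume (1) and $\rho\le1/C_k$. For every space $V$ as in Section 2.2, there is a distribution with $\mathrm{OPT}_\rho\le C_kc^2\rho$ on which:*

1. *for every convex method over $V$ with a strictly convex loss, including BA, every minimizer has risk at least $c$;*
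2. *every convex loss that upper-bounds the abstention loss of its decoder has expectation at least $c$ at every $f\in V^p$.*

On this distribution, the expected surrogate behind the margin bounds of [8] is thus never smaller than the risk of always abstaining.

### 3.2 The optimal exponent

**Theorem 3.** *For every $\epsilon>0$ there is a $C_\epsilon$ such that, if (1) holds, $\Lambda\ge C_\epsilon$ and $k\ge C_\epsilon\log\Lambda$, then*
$$1-\epsilon\ \le\ \frac{\log K^*}{\min\{\log(\Lambda/c),\ \kappa\log^2\Lambda\}}\ \le\ 1+\epsilon.$$
*The lower bound does not need the condition $k\ge C_\epsilon\log\Lambda$.*

For example, take $k=\lceil\rho^{-\theta}\rceil$ with $0<\theta<1$. The best ratio that can be guaranteed for all costs is then
$$\exp\big((\kappa(1-\theta)^2+o(1))\log^2(1/\rho)\big).$$

The constant $\kappa$ comes from an extremal problem. For a real polynomial or Laurent series $P=\sum_\beta a_\beta z^{\beta_1}w^{\beta_2}$, write $P^\sharp=\sum_\beta|a_\beta|z^{\beta_1}w^{\beta_2}$. We say that $P$ has the *quadrant pattern* at $(z,w)\in(0,\infty)^2$ if $P(z,w)\ge0$ and the values $P(-z,w)$, $P(z,-w)$, $P(-z,-w)$ are all at most $0$.

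**Theorem 4.** *For every $\epsilon>0$ there is a $C_\epsilon$ such that the following hold for $T\ge C_\epsilon$.*

1. *If a polynomial $P$ of any degree has the quadrant pattern on $[1,T]^2$ and $P(1,1)\ge1$, then $P^\sharp(T,T)\ge\exp((\kappa-\epsilon)\log^2T)$.*
2. *Some polynomial $P$ of degree at most $C_\epsilon\log T$ satisfies $P\ge1$ on $[1,T]^2$, $P\le-1$ at all points of $[-T,T]^2$ with $\min(z,w)\le-1$, and $P^\sharp(T,T)\le\exp((\kappa+\epsilon)\log^2T)$.*

The method attaining $\kappa$ in Theorem 3 uses one score per label. The hinge form of the surrogate $L_{\rm MB}$ of [8, 9], with its original decision rule, is optimal up to the constant in the exponent.

**Proposition 5.** *There is an absolute constant $C$ such that, if $\Lambda\ge C$ and $k\ge C\log\Lambda$, then minimizing the expectation of $\max\{0,\,1+r-yh,\,c(1-r)\}$ over pairs of polynomials of degree at most $k$ has ratio at most $\min\{42\Lambda/c,\ \exp(C\log^2\Lambda)\}$.*

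## 4 Conclusion

Under (1), and for large $\Lambda$, we found the optimal ratio of convex methods up to a constant factor for fixed $k$, and its logarithm asymptotically for $k\gg\log\Lambda$. The results concern population objectives and base families fixed in advance. They are not lower bounds for all efficient algorithms. We do not determine the best constant in the exponent when the decoder must abstain exactly where one score is nonpositive.

## References

[1] P. Bartlett and M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.

[2] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[3] S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

[4] M. Bun and M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

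[5] M. Bun, N. Mande and J. Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

[6] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[7] H. Cohn, R. Kenyon and J. Propp. A variational principle for domino tilings. *JAMS*, 2001.

[8] C. Cortes, G. DeSalvo and M. Mohri. Boosting with abstention. *NIPS*, 2016.

[9] C. Cortes, G. DeSalvo and M. Mohri. Learning with rejection. *ALT*, 2016.

[10] A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[11] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.

[12] A. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.

[13] V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

[14] R. Kenyon, A. Okounkov and S. Sheffield. Dimers and amoebae. *Ann. of Math.*, 2006.

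[15] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.

[16] P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. *NIPS*, 2011.

[17] A. Mao, M. Mohri and Y. Zhong. Predictor-rejector multi-class abstention: theoretical analysis and algorithms. *ALT*, 2024.

[18] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[19] C. Ni, N. Charoenphakdee, J. Honda and M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.

[20] A. M. Perelomov. On the completeness of a system of coherent states. *Theor. Math. Phys.*, 1971.

[21] K. Purbhoo. A Nullstellensatz for amoebas. *Duke Math. J.*, 2008.

[22] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

[23] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

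[24] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.

## A Extended related work

The cost-based model goes back to Chow [6]. Calibrated convex surrogates were given in [1] for confidence-based rules and in [8, 9] for classifier–rejector pairs. The later negative results of [17, 19] concern the consistency of particular multi-class surrogates over rich function classes. Ours concern binary labels, where calibration holds, and cover every convex surrogate.

For classification with Euclidean margin $\rho$, Daniely, Linial and Shalev-Shwartz [10] prove lower bounds of $\tilde\Omega(1/\rho)$ for efficient kernel methods. For Lipschitz surrogates over polynomially many features, they prove $\tilde\Omega(1/\sqrt\rho)$. We follow their plan of averaging a general feature map into a low-degree polynomial, and carry it out with Sherstov's pattern matrices [23]. Polynomial amplification of a margin appears in [11]. Combining two one-sided classifiers into an abstaining one comes from reliable learning [12, 13].

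Newman's rational approximation [18] yields quasi-polynomial representations of the intersection of two margin halfspaces [2, 15]. For two majorities on $n$ bits, Sherstov [22] proved that degree $\Omega(\log n)$ is necessary, and Bun, Mande and Thaler [5] proved that dimension $n^{\Omega(\log n)}$ is necessary. Bun and Juvekar [4] obtain exponential dimension for general halfspaces. They use symmetrization, Taylor truncation and a coefficient bound for approximate sign-representations of a quadrant, which is the closest precedent for our Appendices B and C.

These works account for the order $\log^2T$ in Theorem 4, but to our knowledge not for its constant. Their dimension bounds also cease to apply once the family is large enough to sign-represent every intersection, whereas Theorems 1 and 3 continue to hold.

Three further tools are borrowed. Domination by a single monomial is the lopsidedness of amoeba theory [21]. Lemma 8 rests on the classical Fourier expansion of the squared modulus of a theta function, and identity (7) is a form of Perelomov's linear relation among lattice coherent states [20]. The function in Lemma 10 is, up to normalization, the surface tension of domino tilings [7, 14]. We prove the facts we need about each.

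## B From convex methods to polynomials

In this appendix, we show that a convex method with a small ratio yields a bivariate polynomial of controlled sign and size.

### B.1 Blind distributions

Call $\mathcal D$ *blind* for $V$ if $\Pr(y=-1)=c$ and $\mathbb E[g\mid y=1]=\mathbb E[g\mid y=-1]$ for all $g\in V$. Blind distributions form a nonempty compact set. Define
$$K_V=\frac{c}{\min\{\mathrm{OPT}_\rho(\mathcal D):\mathcal D\text{ is blind for }V\}}\in(0,\infty].$$

**Lemma 6.** *Every convex method over $V$ has ratio at least $K_V$. Statements 1 and 2 of Corollary 2 hold for every blind distribution.*

*Proof.* Let $\mathcal D$ be blind, let $f\in V^p$, and let $u$ be the common conditional mean of $f$. Jensen's inequality within each class gives $\mathbb E\Psi(u,y)\le\mathbb E\Psi(f(x),y)$. Also $\Omega(u)\le\Omega(f)$. Hence constants approach $\inf J$. The three constant rules have risks $c$, $c$ and $1-c$, all at least $c$. This proves the bound on the ratio and Statement 2. For a strictly convex loss, a minimizer must give equality in Jensen's inequality, so it equals $u$ almost surely. This proves Statement 1. ∎

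It remains to bound $K_V$ from below. If $K_V>1/(c\rho)$, the lower bounds of Theorems 1 and 3 already hold.

### B.2 The reduction

**Lemma 7.** *Assume (1), that $\Lambda$ exceeds a large absolute constant, and that $K=K_V\le1/(c\rho)$. Put $d=20k$ and $T=\Lambda/(160e^3)$. There is a polynomial $P$ of degree at most $d$ such that*

- *(a) $P\ge1$ on $[1,T]^2$;*
- *(b) $P\le-1$ on $[1,T]\times[-T,-1]$;*
- *(c) $P\le4cK-1$ on $[-T,0]\times[-T,T]$;*
- *(d) $P^\sharp(T,T)\le14K$.*

*Proof.* Note that $N\ge\Lambda^8$ is large.

**Duality.** Fix a reference ensemble $(h,r)$ and put $\ell_\pm(x)=\ell_\rho(h,r,x,\pm1)$. Minimize $(1-c)\mathbb E_{\mu_+}\ell_++c\,\mathbb E_{\mu_-}\ell_-$ over pairs of distributions $\mu_\pm$ with equal means on $V$. The value is at least $c/K$. By linear programming duality, some $g\in V$ satisfies
$$\min_x\,[(1-c)\ell_++g]+\min_x\,[c\,\ell_--g]\ge c/K.$$
After adding a constant to $g$, both minima are at least $c/(2K)$. Then $f=Kg/c\in V$ satisfies
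$$\tfrac12-\tfrac Kc\,\ell_+\le f\le-\tfrac12+K\ell_-.$$
Taking an ensemble and a point with $\ell_+=0$ shows that $K\ge1$. Thus $|f|\le K/c\le N^{3k}$ everywhere, and
$$\begin{aligned}
f&\ge\tfrac12&&\text{if }r\ge\rho,\ h\ge\rho,\\
f&\le-\tfrac12&&\text{if }r\ge\rho,\ h\le-\rho,\\
f&\le cK-\tfrac12&&\text{if }r\le-\rho,\\
|f|&\le K&&\text{if }r\le-\rho\text{ or }h\ge\rho.
\end{aligned}\tag{2}$$

**Averaging.** Let $b=\lfloor\sqrt N\rfloor$ and $n=\lfloor b/2\rfloor$. Fix $2n$ disjoint blocks of $b$ coordinates. A target $t$ chooses a coordinate $i_j$ and a sign $\tau_j$ in each block $j$. Put $\zeta_j=\tau_jx_{i_j}$ and
$$r_t=\frac1n\sum_{j\le n}\zeta_j,\qquad h_t=\frac1n\sum_{j>n}\zeta_j.$$
Let $f_t\in V$ be the function found above for this ensemble. With $t$ and $x$ uniform, define
$$F(u,v)=\mathbb E_{t,x}\Big[f_t(x)\prod_{j\le n}(1+u\zeta_j)\prod_{j>n}(1+v\zeta_j)\Big]=\sum_\beta F_\beta\, u^{\beta_1}v^{\beta_2}.$$
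For $(u,v)\in[-1,1]^2$, the product is a probability density under which the $\zeta_j$ are independent with means $u$ or $v$. By Hoeffding's inequality, $|r_t-u|\le\rho$ and $|h_t-v|\le\rho$ except with probability $4e^{-n\rho^2/2}$. Since $\rho^3\ge N^{-3/8}$ and $1/\rho\ge k$, we have $n\rho^2/2\ge kN^{1/8}/6$. Therefore
$$2N^{3k}\cdot4e^{-n\rho^2/2}\le\tfrac18. \tag{3}$$

**Truncation.** We have $F_\beta=\mathbb E_t\langle f_t,e_{\beta,t}\rangle$, where the inner product is taken under the uniform measure on $\mathcal X$. Here $e_{\beta,t}=\sum_I\prod_{j\in I}\zeta_j$, summed over the sets $I$ containing $\beta_1$ of the first $n$ blocks and $\beta_2$ of the others. For any $g$, averaging over the signs removes the cross terms, so that
$$\mathbb E_t\langle g,e_{\beta,t}\rangle^2=\sum_I\mathbb E_t\,\hat g(\{i_j:j\in I\})^2\le b^{-|\beta|}\|g\|_2^2,$$
where $\hat g$ denotes the Fourier coefficients and $|\beta|=\beta_1+\beta_2$. Expanding $f_t$ in an orthonormal basis of $V$ and applying Cauchy–Schwarz gives
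$$|F_\beta|\le N^{3k}\sqrt{\dim V}\,b^{-|\beta|/2}\le N^{4k}b^{-|\beta|/2}.$$
Since $(j+1)b^{-j/2}\le N^{-j/5}$, we get $\sum_{|\beta|>d}|F_\beta|\le2N^{-1/5}\le1/8$.

Let $\tilde F$ be the part of $F$ of degree at most $d$. Put $T_0=1/(8\rho)$ and
$$P(z,w)=4\tilde F(-2\rho+4\rho z,\ 2\rho+4\rho w).$$
By (2), (3) and the truncation bound, (a), (b) and (c) hold with $T_0\ge T$ in place of $T$. The last line of (2) likewise gives $|P|\le5K$ on $[0,T_0]^2\cup[-T_0,0]^2$.

**Coefficients.** We use a consequence of V. Markov's coefficient inequality [24]: if a univariate polynomial of degree at most $m$ is bounded by $1$ on $[-1,1]$, then its $j$th coefficient has absolute value at most $m^j/j!$. Substituting $2s-1$ for the variable shows that a polynomial of degree at most $m$ bounded by $1$ on $[0,1]$ has absolute coefficient sum at most $e^{3m}$.

Let $P_j$ be the homogeneous part of $P$ of degree $j$. For $s\in[0,1]$, apply the first bound to $\lambda\mapsto P(\lambda T_0,\lambda sT_0)$. This gives $|P_j(T_0,sT_0)|\le5Kd^j/j!$. The second bound, applied in $s$, gives $P_j^\sharp(T_0,T_0)\le5K(e^3d)^j/j!$. Since $T=T_0/(e^3d)$, summing over $j$ yields $P^\sharp(T,T)\le5eK\le14K$. ∎

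## C The lower bound of Theorem 1

In this appendix, we find a scale at which one monomial dominates $P$. The signs of a monomial at the four points $(\pm z,\pm w)$ have product $+1$, whereas those of a quadrant have product $-1$.

Take $P,K,d,T$ from Lemma 7. Put
$$L=\log T,\qquad \lambda=\log\frac7{4c},\qquad \nu=\min\{16d,\,4\sqrt\lambda\}\le320\,\omega.$$
For $C$ large, the hypothesis of Theorem 1 gives $L\ge2\nu$. Let $S=P^\sharp(e^{L-2\nu},e^{L-2\nu})$. By (a) and (b),
$$2\le P(1,1)-P(1,-1)\le2\sum_{\beta_2\text{ odd}}|a_\beta|\le2e^{-(L-2\nu)}S.$$
Thus $S\ge Te^{-2\nu}$.

We claim that $S\le8cK$. Suppose not, and let $\varphi(u)=\log P^\sharp(e^{u_1},e^{u_2})$. This function is convex and nondecreasing in each coordinate. Its gradient and Hessian are the mean and covariance of $\beta$ under the distribution proportional to $|a_\beta|e^{\beta\cdot u}$.

By (d), $\varphi$ varies by at most $\lambda$ on $[L-2\nu,L]^2$. On the smaller square $[L-2\nu,L-\nu]^2$, convexity gives
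$$0\le\partial_i\varphi\le\min\{d,\lambda/\nu\}\le\nu/16.$$
Hence $\partial_1^2\varphi+\partial_2^2\varphi$ has average at most $1/8$ on that square. Choose a point $u$ where it is at most $1/8$. Two independent copies of $\beta$ then satisfy $\Pr(\beta\ne\beta')\le\mathbb E\|\beta-\beta'\|^2\le1/4$. So one exponent has probability at least $3/4$.

At each of the four points $(\pm e^{u_1},\pm e^{u_2})$, it follows that $P$ has the sign of this monomial and that $|P|\ge S/2>4cK$. By (c), $P$ is negative at the two points with $z<0$. By (a) and (b), it has opposite signs at the other two. The product of the four signs is $-1$, a contradiction.

We conclude that $K_V\ge Te^{-2\nu}/(8c)\ge e^{-C\omega}\Lambda/c$. With Lemma 6, this proves the lower bound of Theorem 1. Since $\omega\le k$, it also proves Corollary 2. ∎

## D The extremal problem

In this appendix, we prove Theorem 4. In logarithmic coordinates, the quadrant pattern forces a polynomial to grow with Hessian determinant at least $\pi^{-2}$. We first establish this local threshold and then solve the corresponding Monge–Ampère equation.

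### D.1 The local threshold

For $n\in\mathbb Z^2$, let $s(n)=(-1)^{n_1+n_2+n_1n_2}$. This equals $1$ exactly when both coordinates are even, and
$$s(n\pm\beta)=s(n)s(\beta)(-1)^{n_2\beta_1+n_1\beta_2}. \tag{4}$$
Write $e^u=(e^{u_1},e^{u_2})$ and $E_n(u)=((-1)^{n_2}e^{u_1},(-1)^{n_1}e^{u_2})$. The quadrant pattern at $e^u$ says that $s(n)P(E_n(u))\ge0$ for all $n$. For a positive definite $2\times2$ matrix $\Sigma$, define the $2\mathbb Z^2$-periodic function
$$\Theta_\Sigma(g)=-\sum_{n\in\mathbb Z^2}s(n)\,e^{-(n-g)^\top\Sigma(n-g)/2}.$$

**Lemma 8.** *If $\det\Sigma=\pi^2$, then $\Theta_\Sigma\ge0$ and $\Theta_\Sigma(0)=0$. If $\det\Sigma<\pi^2$, then $\Theta_\Sigma>0$ everywhere.*

*Proof.* We have $s(n)=-\frac12\sum_{m\in\{0,1\}^2}s(m)e^{i\pi m\cdot n}$. Poisson summation therefore gives
$$\Theta_\Sigma(g)=\frac{\pi}{\sqrt{\det\Sigma}}\sum_{m\in\mathbb Z^2}s(m)\,e^{-\pi^2m^\top\Sigma^{-1}m/2}\,e^{i\pi m\cdot g}. \tag{5}$$
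If $\det\Sigma=\pi^2$, we can write $\pi m^\top\Sigma^{-1}m=qm_1^2+(m_2-pm_1)^2/q$ with $p\in\mathbb R$ and $q>0$. Put $x=(g_2+1)/2$, $y=(g_1+1)/2$ and
$$Z=\sum_{j\in\mathbb Z}\exp\big(\pi i(p+iq)(j+x)^2+2\pi ijy\big).$$
In $Z\bar Z$, call the two indices $j$ and $j-m_1$, and set $\xi=j+x-m_1/2$. The summand becomes
$$\exp\big(-2\pi q\xi^2+2\pi ipm_1\xi-\pi qm_1^2/2+2\pi im_1y\big).$$
Poisson summation in $j$ gives
$$|Z|^2=\frac1{\sqrt{2q}}\sum_{m\in\mathbb Z^2}(-1)^{m_1m_2}\,e^{-\frac\pi2(qm_1^2+(m_2-pm_1)^2/q)}\,e^{2\pi i(m_1y+m_2x)}=\frac{\Theta_\Sigma(g)}{\sqrt{2q}}.$$
Thus $\Theta_\Sigma\ge0$. At $g=0$, the terms $j$ and $-1-j$ of $Z$ cancel, so $\Theta_\Sigma(0)=0$.

If $\det\Sigma<\pi^2$, write $\Sigma=\Sigma_0/t$ with $\det\Sigma_0=\pi^2$ and $t>1$. Then $\Theta_\Sigma$ is a positive multiple of the convolution of $\Theta_{\Sigma_0}$ with a Gaussian of covariance $(t-1)\Sigma_0^{-1}$. The function $\Theta_{\Sigma_0}$ is nonnegative and has mean $1$ by (5), so the convolution is positive. ∎

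**Lemma 9.** *Let $H$ be positive definite with $\det H=\pi^{-2}$, and let $t<1$. Suppose that a real Laurent series $Q$ has the quadrant pattern on $(0,\infty)^2$ and satisfies*
$$Q^\sharp(e^u)\le\exp\big(\|u\|_1+\tfrac t2u^\top Hu\big)\quad\text{for all }u\in\mathbb R^2. \tag{6}$$
*Then $Q=0$.*

*Proof.* Let $\Sigma=H^{-1}$. We claim that, for every $v\in\mathbb R^2$,
$$\sum_{n\in\mathbb Z^2}s(n)\,e^{-n^\top\Sigma n/2}\,Q(E_n(v+\Sigma n))=0. \tag{7}$$
By (6), $e^{-n^\top\Sigma n/2}Q^\sharp(e^{v+\Sigma n})\le\exp(-(1-t)n^\top\Sigma n/2+O(1+\|n\|))$. The double series thus converges absolutely, and it suffices to check (7) for a monomial with exponent $\beta$. By (4), its left side is then
$$s(\beta)\,e^{\beta\cdot v+\beta^\top\Sigma\beta/2}\sum_ns(n-\beta)\,e^{-(n-\beta)^\top\Sigma(n-\beta)/2}.$$
This vanishes because $\Theta_\Sigma(0)=0$.

By the quadrant pattern, every term of (7) is nonnegative. The term $n=0$ therefore vanishes, so $Q(e^v)=0$ for all $v$. As $Q$ is holomorphic on $(\mathbb C\setminus\{0\})^2$, it is zero. ∎

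### D.2 The extremal profile

**Lemma 10.** *There is a smooth convex function $\sigma$ on $(-1,1)^2$, symmetric in its arguments, with $\sigma(0)=0$, $\nabla\sigma(0)=0$ and $\det\nabla^2\sigma=\pi^{-2}$. On $[0,1)^2$ it has the following properties:*

- *$\partial_i\sigma>0$ when $x_i>0$, and $\partial_i\sigma\to0$ uniformly as $x_i\to0$;*
- *$0\le\sigma\le\kappa$, and $\sigma(x_1,0)\to\kappa$ as $x_1\to1$.*

*Proof.* On $(-\pi/2,\pi/2)^2$, consider the vector field
$$\big(\operatorname{arsinh}(\tan u\cos v),\ \operatorname{arsinh}(\cos u\tan v)\big).$$
Its Jacobian matrix is
$$\frac1{\sqrt{1-\sin^2u\sin^2v}}\begin{pmatrix}\cos v/\cos u&-\sin u\sin v\\-\sin u\sin v&\cos u/\cos v\end{pmatrix}.$$
This matrix is symmetric and positive definite, with determinant $1$. The field is therefore the gradient of a convex function $S$ with $S(0)=0$. As $u\to\pi/2$,
$$S(u,0)\to\int_0^{\pi/2}\operatorname{arsinh}(\tan u)\,du=\int_0^\infty\frac{\xi\,d\xi}{\cosh\xi}=2G.$$
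For fixed $v\in[0,\pi/2)$, the difference $S(u,v)-S(u,0)=\int_0^v\operatorname{arsinh}(\cos u\tan\xi)\,d\xi$ tends to $0$. Since $S$ increases in $u\ge0$, we get $S\le2G$ on $[0,\pi/2)^2$. The function $\sigma(x)=4\pi^{-3}S(\pi x/2)$ has all the stated properties. ∎

### D.3 Proof of Theorem 4, part 1

Suppose the statement fails. Then there are $\kappa'<\kappa$ and polynomials $P_L$ satisfying the hypotheses, along a sequence $L=\log T\to\infty$, with $\log P_L^\sharp(T,T)\le\kappa'L^2$. The function
$$\varphi_L(x)=L^{-2}\log P_L^\sharp(e^{Lx})$$
is nondecreasing in each coordinate and takes values in $[0,\kappa']$ on $[0,1]^2$.

Choose $t\in(0,1)$ and small $\delta,\eta>0$ such that $\kappa'+2\delta<t\sigma(1-2\eta,0)$. Put $\psi(x)=t\sigma(x)-\delta(x_1+x_2)$, and let $x_L$ maximize $\varphi_L-\psi$ on $[0,1-\eta]^2$.

The difference $\varphi_L-\psi$ is nonnegative at $0$, and it is negative wherever $\max_ix_i\ge1-2\eta$. By Lemma 10, there is also an $\eta'>0$ such that $\partial_i\psi<0$ when $x_i\le\eta'$. In that range, $\varphi_L-\psi$ strictly increases with $x_i$. Hence $x_L\in[\eta',1-2\eta]^2$, and we may assume that $x_L\to x_*$.

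Let $H=\nabla^2\sigma(x_*)$ and fix $t'\in(t,1)$. By maximality and Taylor's theorem, there is a $\delta_0>0$ such that, for large $L$ and $\|v\|\le\delta_0$, the point $x_L+v$ lies in $(0,1-\eta)^2$ and
$$\varphi_L(x_L+v)-\varphi_L(x_L)\le\nabla\psi(x_L)\cdot v+\tfrac{t'}2v^\top Hv. \tag{8}$$
Choose $\gamma\in2\mathbb Z^2$ with $\|\gamma-L\nabla\psi(x_L)\|_\infty\le1$, and define
$$Q_L(z,w)=\frac{z^{-\gamma_1}w^{-\gamma_2}\,P_L(e^{Lx_{L,1}}z,\ e^{Lx_{L,2}}w)}{P_L^\sharp(e^{Lx_L})}.$$
Then $Q_L^\sharp(1,1)=1$. For $\|u\|\le\delta_0L$, the series $Q_L$ has the quadrant pattern at $e^u$, because $\gamma$ is even. By (8) with $v=u/L$, it also satisfies the inequality in (6) there, with $t'$ in place of $t$.

Let $b_{L,\beta}$ be the coefficients of $Q_L$. For every $M>0$, the sum
$$\sum_\beta|b_{L,\beta}|e^{M\|\beta\|_1}\le\sum_{u\in\{\pm M\}^2}Q_L^\sharp(e^u)$$
stays bounded as $L\to\infty$. A subsequence that converges coefficientwise therefore converges in each of these weighted $\ell_1$-norms. Its limit $Q$ has $Q^\sharp(1,1)=1$, has the quadrant pattern everywhere, and satisfies (6) with $t'<1$. This contradicts Lemma 9. ∎

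### D.4 Proof of Theorem 4, part 2

Fix $t>1$ and a small $\eta>0$, and define $L$ by $T=e^{(1-3\eta)L}$. Constants in this proof depend only on $t$ and $\eta$. Let $\psi=t\sigma$, and let
$$\psi^*(g)=\sup_{x\in(-1,1)^2}(g\cdot x-\psi(x))$$
be its Legendre transform, a finite convex function. Put $I=[\eta,1-\eta]^2$. Choose $M$ so that the compact set $\nabla\psi(I)$ lies in $(0,M)^2$, and define
$$P_0(z,w)=-\sum_{\beta\in\mathbb Z^2\cap[0,ML]^2}s(\beta)\,e^{-L^2\psi^*(\beta/L)}z^{\beta_1}w^{\beta_2}.$$

**Away from the axes.** For $x\in I$, let $g=\nabla\psi(x)$ and $\Delta_x(g')=\psi^*(g')+\psi(x)-g'\cdot x$. The convex function $\Delta_x$ vanishes at $g$ together with its gradient. It is smooth near $g$, and its Hessian at $g$ is $\Sigma_x=(\nabla^2\psi(x))^{-1}$, of determinant $\pi^2/t^2$.

There is an $a>0$ with $\Delta_x(g')\ge a\|g'-g\|^2$ for all $x\in I$ and $g'\in[0,M]^2$. This follows from Taylor's theorem within a fixed distance of $g$, and from convexity and the boundedness of $[0,M]^2$ beyond it. Moreover,
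$$L^2\Delta_x(\beta/L)=\tfrac12(\beta-Lg)^\top\Sigma_x(\beta-Lg)+o(1),$$
uniformly in $x\in I$ when $\|\beta-Lg\|$ is bounded. The quadratic lower bound controls the remaining terms. Using (4), we obtain, uniformly in $x\in I$ and $n\in\{0,1\}^2$,
$$e^{-L^2\psi(x)}s(n)P_0(E_n(Lx))=-\sum_\beta s(\beta+n)e^{-L^2\Delta_x(\beta/L)}=\Theta_{\Sigma_x}(Lg+n)+o(1).$$
The same lower bound gives $P_0^\sharp(e^{Lx})=O(e^{L^2\psi(x)})$.

By Lemma 8, periodicity and compactness, $\Theta_{\Sigma_x}$ is bounded below by a positive constant. Since $\psi\ge0$, there is a constant $\gamma\in(0,1]$ such that, for large $L$,
$$s(n)P_0(E_n(Lx))\ge\gamma\max\{1,P_0^\sharp(e^{Lx})\}\qquad(x\in I). \tag{9}$$

**Near the axes.** We average over small shifts. Let $A=8e^{\eta L}/\gamma$, and let $\xi,\xi'$ be independent and uniform on $[-1,1]$. Put $Z=A(z+\xi)$, $W=A(w+\xi')$ and
$$P(z,w)=4\gamma^{-2}\,\mathbb E\,P_0(Z,W).$$
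For large $L$ we have $A(T+1)\le e^{(1-\eta)L}$. So for $(z,w)\in[-T,T]^2$, inequality (9) applies at $(Z,W)$ outside the event $\mathcal B=\{\min(|Z|,|W|)<e^{\eta L}\}$. Each of the two events forming $\mathcal B$ has probability at most $\gamma/8$.

The variable $Y=P_0^\sharp(|Z|,|W|)$ is nondecreasing in $|Z|$ and in $|W|$. Chebyshev's association inequality, applied to each of these two events, gives $\mathbb E[Y1_{\mathcal B}]\le\frac\gamma4\mathbb EY$. By (9), we also have $\mathbb EY\ge\gamma\Pr(\mathcal B^c)\ge\gamma/2$.

Set $\chi=1$ if $z,w\ge1$, and $\chi=-1$ if $\min(z,w)\le-1$. In either case, $\chi P_0(Z,W)\ge\gamma Y$ outside $\mathcal B$, and $\chi P_0(Z,W)\ge-Y$ on $\mathcal B$. Hence
$$\chi\,\mathbb EP_0(Z,W)\ge\gamma\,\mathbb EY-2\,\mathbb E[Y1_{\mathcal B}]\ge\gamma^2/4,$$
which gives the required signs. The degree of $P$ is at most $2ML$, and
$$P^\sharp(T,T)\le4\gamma^{-2}P_0^\sharp(e^{(1-\eta)L},e^{(1-\eta)L})=O(e^{t\kappa L^2}).$$
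Taking $t$ close to $1$ and $\eta$ small completes the proof. ∎

### D.5 The lower bound of Theorem 3

If $\log(1/c)\le\log^{3/2}\Lambda$, then $\omega\le\log^{3/4}\Lambda$, and Appendix C gives $\log K_V\ge(1-o(1))\log(\Lambda/c)$.

Otherwise, $\log(1/c)=(1-o(1))\log(\Lambda/c)$, so we are done if $K_V>1/(4c)$. If $K_V\le1/(4c)$, the polynomial of Lemma 7 has the quadrant pattern on $[1,T]^2$. Theorem 4 and property (d) then give
$$14K_V\ge\exp\big((\kappa-o(1))\log^2\Lambda\big).$$
All error terms tend to zero uniformly as $\Lambda\to\infty$. Lemma 6 completes the proof. ∎

## E Matching convex methods

In this appendix, we prove the upper bounds. We take $\Omega=0$ and let $V$ be the polynomials of degree at most $k$ on $\mathcal X$, so that $\dim V\le N^k+1$. Each loss below upper-bounds the abstention loss of its decoder. To prove ratio $K$, it thus suffices to find, for each reference ensemble $(h_0,r_0)$, some $f\in V^p$ with
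$$\Psi(f(x),y)\le K\,\ell_\rho(h_0,r_0,x,y)\quad\text{for all }(x,y). \tag{10}$$

**Lemma 11.** *For every integer $1\le j\le1/\rho$, there is an odd polynomial $A_j$ of degree at most $j$ with $A_j\ge1$ on $[\rho,1]$ and $|A_j|\le20/(j\rho)$ on $[-1,1]$.*

*Proof.* Let $m$ be the largest odd integer with $2m-1\le j$, so that $j/4\le m\le j$. The function $U(\xi)=\sin(m\arcsin\xi)/\xi$ is an even polynomial of degree $m-1$. It satisfies $|U|\le\min\{m,1/|\xi|\}$ on $[-1,1]$, and $U\ge2m/\pi$ on $[0,1/m]$. Hence $q(v)=\frac1{2m}\int_0^vU^2$ is odd, increasing and bounded by $1$ on $[-1,1]$. Also $q(\rho)\ge2m\rho/\pi^2\ge j\rho/20$. Take $A_j=20q/(j\rho)$. ∎

### E.1 The upper bound of Theorem 1

Use one score, the hinge loss $(1-yf)_+$ and the sign decoder. For $f=A_k(h_0)$, the loss vanishes when $yh_0\ge\rho$. Otherwise it is at most $1+20\Lambda$, while $\ell_\rho\ge c$. Thus (10) holds with $K=21\Lambda/c$. ∎

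### E.2 The upper bound of Theorem 3

In view of E.1, it remains to attain the exponent $\kappa\log^2\Lambda$. Use two scores $u_{+1},u_{-1}$. Predict $y$ if $u_y>0\ge u_{-y}$, and abstain if neither label qualifies. Let
$$\Psi(u,y)=c(1-u_y)_++(1+u_{-y})_+.$$
A mistake forces $u_{-y}>0$, and an abstention forces $u_y\le0$ or $u_{-y}>0$. So $\Psi$ upper-bounds the abstention loss.

Let $C'\ge1$ be the constant of Theorem 4 for an accuracy $\epsilon'$. Put $j=\lfloor k/(2C'\log\Lambda)\rfloor\ge1$ and $T=20/(j\rho)$. For large $\Lambda$,
$$\Lambda\le T\le80C'\Lambda\log\Lambda\le\Lambda^2.$$
With $P$ from part 2 of Theorem 4, set
$$f_y=P\big(A_j(r_0),\,yA_j(h_0)\big).$$
These polynomials have degree at most $jC'\log T\le k$ and are bounded by $B=P^\sharp(T,T)$. There are three cases.

- If $\ell_\rho=0$, then $f_y\ge1$ and $f_{-y}\le-1$, so $\Psi=0$.
- If $\ell_\rho=c$, then $r_0\le-\rho$ or $yh_0\ge\rho$. Hence $f_{-y}\le-1$ and $\Psi\le c(1+B)$.
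- If $\ell_\rho=1$, then $\Psi\le2(1+B)$.

Thus (10) holds with $K=2(1+B)\le\exp((\kappa+\epsilon'+o(1))\log^2\Lambda)$. Choosing $\epsilon'$ small completes the proof. ∎

### E.3 Proof of Proposition 5

The pair $h=2A_k(h_0)$, $r=1$ gives (10) with $K=42\Lambda/c$, as in E.1.

For the other bound, we use Newman's construction [18]. Choose $j$ and $T$ as in E.2, with $C'$ a large absolute constant. Let
$$q(z)=\prod_{i=0}^{\lceil\log_2T\rceil}(z+2^i)^4,\qquad U(z)=q(z)-q(-z),\qquad W(z)=q(z)+q(-z).$$
Then $W\ge1$ and $|U|\le W$. For $z\in[1,T]$, some $i$ satisfies $|z-2^i|\le(z+2^i)/3$. Hence $q(-z)\le q(z)/81$, and $U(z)\ge0.9\,W(z)$.

With $z=A_j(r_0)$ and $w=A_j(h_0)$, define
$$h=10\,U(w)W(z),\qquad r=\big(10\,U(z)-8\,W(z)\big)W(w).$$
These polynomials have degree at most $k$ and are bounded by some $B=\exp(O(\log^2\Lambda))$. If $yw\ge1$ or $z\le-1$, then $r-yh\le-7W(z)W(w)\le-1$. If $z\ge1$, then $r\ge W(z)W(w)\ge1$. In the three cases of E.2, the loss is therefore $0$, at most $c(1+B)$, and at most $1+2B$, respectively. This gives (10) with $K=1+2B$. ∎
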